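\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,bm,hyperref}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\V}{\operatorname{Var}}
\newcommand{\No}{\operatorname{Normal}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Qh}{\widehat{Q}}
\newcommand{\tod}{\stackrel{d}{\rightarrow}}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}

\title{A short proof of the central limit theorem\\ for network modularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the central limit theorem of Franke and Wolfe for the modularity of a covariate-based community assignment. Completing a square writes modularity exactly as a weighted sum of independent edges plus a remainder. One variance bound shows that the remainder is bounded in probability, whatever the number of groups, and Lyapunov's theorem then gives the Normal limit. We keep the original nonparametric model, the range of $o(n)$ groups, and the original shift and scale. The original statement needs one correction, because it can fail when a single group holds almost the whole network. We determine exactly when this happens, and our proof covers every sequence of networks for which the stated limit is true.
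\end{abstract}

Modularity \cite{NG} measures how strongly the edges of a network concentrate inside given groups of nodes. To turn it into a test, one needs its distribution when the groups play no role. Franke and Wolfe \cite{FW} addressed this question for groups defined by a covariate. Their main theorem asserts that, under a degree-based null model with independent and otherwise quite general edges, modularity is asymptotically Normal after an explicit shift and scaling.

The difficulty is that modularity is a nonlinear function of the edges: it involves an estimated parameter for every node. The proof in \cite{FW} expands these estimators in probability, combines the expansions in a six-step lemma, and estimates five error terms. We replace this analysis with an algebraic identity. Its remainder is a difference of two sums of squares, so it is controlled by taking expectations. Nothing needs to be known about the individual estimators.

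The identity also shows where the theorem stops being true. As printed in \cite{FW}, it allows one group to contain all but a vanishing fraction of the network, and in that generality it is false. We prove it under a condition that excludes only the most extreme such assignments, and we show separately that this condition is necessary. The proof of the limit theorem is contained in Appendices \ref{app:notation}--\ref{app:clt}. Appendix \ref{app:sharp} serves only to show that no valid case has been lost.

The closest earlier work is \cite{FW} itself, from which we take the model, the constants, and the plan of applying Lyapunov's theorem to a linear statistic. We know of no other proof for this model. Li and Qi \cite{LQ} and Miao and Yin \cite{MY} obtain Normal approximations when the graph is fixed and the labels are random. Ma and Barnett \cite{MB} treat signed Gaussian weights. Mitra, Prasad and Cape \cite{MPC} study block models, using variants of modularity in which the degree-based term is replaced by the true mean or by a spectral estimate. The algebra behind our identity is classical: it is the completion of the square familiar from Pearson's chi-squared statistic.

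\section{Modularity for a given community assignment}

Consider an undirected network on $n$ nodes, with edge weights $A_{ij}\ge 0$ and no self-loops. Write $d_i=\sum_{j\ne i}A_{ij}$ for the degrees and $D=\sum_i d_i$ for their total. A covariate places node $i$ in group $g(i)$, and so partitions the nodes into non-random groups $G_1,\dots,G_K$. Let $B$ be the symmetric matrix with $B_{ij}=1$ if $i\neq j$ and $g(i)=g(j)$, and with all other entries zero. Modularity, in the form used in \cite{FW}, is
\begin{equation}\label{eq:Q}
\Qh=\sum_{i<j}\Bigl[A_{ij}-\frac{d_id_j}{D}\Bigr]B_{ij}
=\sum_{i<j}B_{ij}A_{ij}-\frac{\bm d'B\bm d}{2D}.
\end{equation}
For the empty network we read $0/0$ as $0$.

\section{Main result: The Normal limit of modularity}

The null model, given in Definition \ref{def:model} below, has $\E A_{ij}=\pi_i\pi_j$ for positive node weights $\pi_i$. Number the groups so that $G_1$ has the largest total weight, and put
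\[
T=\sum_{i\notin G_1}\pi_i,\qquad \pi_*=\max_i\pi_i .
\]

\begin{Theorem}[Asymptotic normality of modularity]\label{thm:clt}
Let a sequence of networks follow Definition \ref{def:model}, with non-random assignments into $K=o(n)$ groups such that
\begin{equation}\label{eq:cond}
\frac{T}{1+\pi_*^2}\to\infty .
\end{equation}
Then, with the constants $b$ and $s$ of Franke and Wolfe (Eqs.\ \eqref{eq:b} and \eqref{eq:s} below),
\[
\frac{\Qh-b}{s}\tod\No(0,1).
\]
\end{Theorem}

\begin{proof}
See Appendix \ref{app:clt}.
\end{proof}

Apart from condition \eqref{eq:cond}, this is Theorem 1 of \cite{FW}, whose explicit form is their Theorem E.1. Theorem \ref{thm:sharp} below shows that the conclusion holds \emph{if and only if} \eqref{eq:cond} does.

\section{The degree-based null model}

The model is that of \cite[Definition 1]{FW}, which builds on the expected-degree model of Chung and Lu \cite{CL}. All parameters may depend on $n$.

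\begin{definition}[Null model]\label{def:model}
The edges $A_{ij}\ge0$, $i<j$, are independent, with $\E A_{ij}=\pi_i\pi_j$ and $\pi_1,\dots,\pi_n>0$. There is a constant $C$ such that, for all large $n$ and all $i<j$:
\begin{enumerate}
\item\label{a1} $\pi_*\le C\|\bm\pi\|_1/n$;
\item\label{a2} $\sqrt n\,\min_l\pi_l\to\infty$;
\item\label{a3} $\pi_*/\sqrt n\to0$;
\item\label{a4} $C^{-1}\E A_{ij}\le\V A_{ij}\le C\E A_{ij}$; and
\item\label{a5} $\bigl|\E[(A_{ij}-\E A_{ij})^3]\bigr|\le C\V A_{ij}$.
\end{enumerate}
\end{definition}

Write $m=\E D$. Let $q_i$ be the share of the expected total degree that belongs to node $i$, and let $r_i$ be the share of its own expected degree that lies within its group:
\[
q_i=\frac{\E d_i}{m},\qquad r_i=\frac{\sum_{j\ne i}B_{ij}\E A_{ij}}{\E d_i}.
\]
In this notation, the shift and scale of \cite[Eqs.\ (4) and (5)]{FW} are
\begin{align}
b&=\frac1m\sum_{i<j}B_{ij}\,\pi_i\pi_j\bigl(\E d_i+\E d_j-\|\bm\pi\|_2^2\bigr),\label{eq:b}\\
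s^2&=\sum_{i<j}c_{ij}^2\V A_{ij},\qquad c_{ij}=B_{ij}-r_i-r_j+\bm q'\bm r.\label{eq:s}
\end{align}
Theorem E.1 of \cite{FW} uses the slightly different choice $r_i=(B\bm\pi)_i/\sqrt m$. All our statements and proofs apply to both choices.

\section{Modularity is linear up to a bounded remainder}

The nonlinear term $\bm d'B\bm d/D$ in Eq.\ \eqref{eq:Q} is homogeneous of degree one in the edges. This suggests comparing $\bm d$ with the multiple of $\E\bm d$ that has the same total. We therefore define the residuals
\[
\bm y=\bm d-D\bm q .
\]
With this centering, the random denominator cancels from every term but one.

\begin{Theorem}[Exact decomposition of modularity]\label{thm:dec}
Under Definition \ref{def:model}, and for any non-random assignments,
\begin{equation}\label{eq:dec}
\Qh-b=L+\Delta-\frac{\bm y'B\bm y}{2D},
\end{equation}
where
\[
L=\sum_{i<j}w_{ij}(A_{ij}-\E A_{ij}),\qquad
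w_{ij}=B_{ij}-(B\bm q)_i-(B\bm q)_j+\bm q'B\bm q .
\]
The term $\Delta$ is non-random, with $0\le\Delta\le\pi_*^2/2$, and $\bm y'B\bm y/D=\cO_P(1)$.
\end{Theorem}

Thus $\Qh-b$ differs from a sum of independent variables by $\cO_P(1+\pi_*^2)$. The Lyapunov ratio of that sum turns out to be $\cO((1+\pi_*^2)/s)$. Theorem \ref{thm:clt} therefore comes down to showing that $s$ is much larger than $1+\pi_*^2$.

\section{Applying the theorem to unbalanced assignments}

Condition \eqref{eq:cond} is mild. By Eq.\ \eqref{eq:scale} below, it holds whenever the fraction $T/\|\bm\pi\|_1$ of weight outside the largest group is bounded away from zero, and even when that fraction is as small as $1/\sqrt n$. If $\pi_*$ is bounded, as it is for binary networks, the condition says just that the expected number of edges among the nodes outside $G_1$ diverges. It cannot be weakened.

\begin{Theorem}[The excluded cases]\label{thm:sharp}
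\leavevmode
\begin{enumerate}
\item[(a)] Under Definition \ref{def:model}, if \eqref{eq:cond} fails, then $(\Qh-b)/s$ does not converge in distribution to $\No(0,1)$.
\item[(b)] There is a sequence of networks satisfying Definition \ref{def:model}, with $K=2$, for which no choice of constants $\tilde b$ and $\tilde s$ for each $n$ gives $(\Qh-\tilde b)/\tilde s\tod\No(0,1)$.
\end{enumerate}
\end{Theorem}

Part (b) shows that the unrestricted statement remains false if it is read as asserting only that some shift and scale exist.

The discrepancy with \cite{FW} comes from one coefficient. Let $p_k$ be the fraction of the total weight in $G_k$. Up to $\cO(1/n)$, the weight $c_{ij}$ of an edge between $G_k$ and $G_l$ is
\begin{equation}\label{eq:h}
h_{kl}=\delta_{k=l}-p_k-p_l+\|\bm p\|_2^2 ,
\end{equation}
as observed in \cite{FW}. The mean square of this kernel is
\[
\sum_{k,l}p_kp_lh_{kl}^2=\|\bm p\|_2^2-2\|\bm p\|_3^3+\|\bm p\|_2^4 ,
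\]
a formula that also arises for random labels \cite[Eq.\ (4.14)]{MY}. It tends to zero as $p_1\to1$. In the proof of \cite[Lemma E.2]{FW} the last term appears with coefficient $3$, which hides this degeneracy.

\section{Discussion}

The cost of estimating all $n$ node parameters is captured by a linear correction to the edge weights, a constant, and the single quadratic form $\bm y'B\bm y/(2D)$. The expected squared residual of a set of nodes is at most proportional to its expected degree, and expected degrees add over a partition. For this reason the remainder is bounded regardless of the number of groups, and second moments are enough to prove it. The restriction $K=o(n)$ is used only to bound the variance from below.

When \eqref{eq:cond} fails, the last two terms of Eq.\ \eqref{eq:dec} together are no longer negligible. Other constants may then give a Normal limit for particular edge distributions. We do not classify those cases; by Theorem \ref{thm:sharp}(b), no such result holds across the model.

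\appendix

\section{Notation and standard tools}\label{app:notation}

Put $S=\|\bm\pi\|_1$, $\lambda=1+\pi_*^2$, $\mu_{ij}=\pi_i\pi_j$ and $X_{ij}=A_{ij}-\mu_{ij}$. For a vector $\bm v$ and a set $U$ of nodes, write $v(U)=\sum_{i\in U}v_i$. Thus $p_k=\pi(G_k)/S$ and $T=(1-p_1)S$. All order symbols are uniform in the node and group indices.

Assumption \ref{a1} gives $S=\Theta(n\pi_*)$. Since $\E d_i=\pi_i(S-\pi_i)$, it follows that
\begin{equation}\label{eq:basic}
m=S^2-\|\bm\pi\|_2^2=S^2\bigl[1+\cO(1/n)\bigr],\qquad
q_i=\frac{\pi_i}{S}\bigl[1+\cO(1/n)\bigr].
\end{equation}
By Assumptions \ref{a2} and \ref{a3}, both $1$ and $\pi_*^2$ are $o(\sqrt n\,\pi_*)$. Hence
\begin{equation}\label{eq:scale}
\lambda=o\bigl(S/\sqrt n\bigr),
\end{equation}
and in particular $m\to\infty$.

Besides the inequalities of Markov and Chebyshev and Slutsky's theorem, the proof of Theorem \ref{thm:clt} uses only Lyapunov's theorem \cite[Theorem 27.3]{Bill}. It states that if, for each $n$, the variables $\xi_{n,1},\xi_{n,2},\dots$ are finitely many, independent and centered, with total variance $\sigma_n^2>0$, and if $\sigma_n^{-3}\sum_a\E|\xi_{n,a}|^3\to0$, then $\sigma_n^{-1}\sum_a\xi_{n,a}\tod\No(0,1)$.

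\section{Proof of Theorem \ref{thm:dec}}\label{app:dec}

\underline{Step 1: The identity.}
For any vector $\bm u$,
\begin{equation}\label{eq:ud}
\bm u'\bm d=\sum_{i<j}(u_i+u_j)A_{ij}.
\end{equation}
Expanding $\bm y'B\bm y$ with $\bm y=\bm d-D\bm q$ gives
\[
\frac{\bm d'B\bm d}{2D}=(B\bm q)'\bm d-\frac D2\,\bm q'B\bm q+\frac{\bm y'B\bm y}{2D}.
\]
Substitute this into Eq.\ \eqref{eq:Q}, and use Eq.\ \eqref{eq:ud} and $D/2=\sum_{i<j}A_{ij}$. For every array of nonnegative edge weights, we obtain
\begin{equation}\label{eq:id}
\Qh=\sum_{i<j}w_{ij}A_{ij}-\frac{\bm y'B\bm y}{2D}.
\end{equation}
This is Eq.\ \eqref{eq:dec}, with $\Delta=\sum_{i<j}w_{ij}\mu_{ij}-b$.

\medskip\noindent
\underline{Step 2: The constant.}
Apply Eq.\ \eqref{eq:id} to the array $A_{ij}=\mu_{ij}$, for which $D=m$ and $\bm y=\bm0$:
\[
\sum_{i<j}w_{ij}\mu_{ij}=\frac1m\sum_{i<j}B_{ij}\mu_{ij}\bigl[m-(S-\pi_i)(S-\pi_j)\bigr].
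\]
The bracket equals $(\E d_i+\E d_j-\|\bm\pi\|_2^2)+(\pi_i^2-\pi_i\pi_j+\pi_j^2)$. Comparing with Eq.\ \eqref{eq:b},
\begin{equation}\label{eq:Delta}
\Delta=\frac1m\sum_{i<j}B_{ij}\mu_{ij}\bigl(\pi_i^2-\pi_i\pi_j+\pi_j^2\bigr).
\end{equation}
The last factor lies between $\mu_{ij}$ and $\pi_*^2$, and $\sum_{i<j}\mu_{ij}=m/2$. Thus $0\le\Delta\le\pi_*^2/2$.

\medskip\noindent
\underline{Step 3: The remainder.}
By Eq.\ \eqref{eq:ud}, independence and Assumption \ref{a4},
\[
\V(\bm u'\bm d)\le 2C\sum_{i<j}(u_i^2+u_j^2)\mu_{ij}=2Cm\sum_iq_iu_i^2 .
\]
Taking every $u_i=1$ gives $\V D\le2Cm$, so $D/m\to1$ in probability. Taking $u_i=\delta_{i\in U}-q(U)$ gives $\bm u'\bm d=y(U)$, which has mean zero. Hence
\begin{equation}\label{eq:yU}
\E\bigl[y(U)^2\bigr]\le2Cm\,q(U)\bigl[1-q(U)\bigr].
\end{equation}
Now
\begin{equation}\label{eq:squares}
\bm y'B\bm y=\sum_{k=1}^Ky(G_k)^2-\sum_{i=1}^ny_i^2 .
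\end{equation}
Each sum runs over a partition of the nodes, so by Eq.\ \eqref{eq:yU} each has expectation at most $2Cm$. Markov's inequality gives $\bm y'B\bm y/m=\cO_P(1)$, and therefore $\bm y'B\bm y/D=\cO_P(1)$. \qed

\section{Proof of Theorem \ref{thm:clt}}\label{app:clt}

\underline{Step 1: The weights.}
By Eq.\ \eqref{eq:basic} and $\pi_i/S=\cO(1/n)$, the quantities
\[
(B\bm q)_i=q(G_{g(i)})-q_i
\qquad\text{and}\qquad
r_i=\frac{Sp_{g(i)}-\pi_i}{S-\pi_i}
\]
both equal $p_{g(i)}+\cO(1/n)$. The same holds for the variant of $r_i$ with denominator $\sqrt m$. Their averages $\bm q'B\bm q$ and $\bm q'\bm r$ then equal $\|\bm p\|_2^2+\cO(1/n)$. So, with $h$ as in Eq.\ \eqref{eq:h},
\begin{equation}\label{eq:weights}
w_{ij}=h_{g(i)g(j)}+\cO(1/n),\qquad c_{ij}=h_{g(i)g(j)}+\cO(1/n).
\end{equation}
In particular the weights are bounded. Writing $\sigma^2=\V L$, the triangle inequality gives
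\begin{equation}\label{eq:sigma}
|\sigma-s|\le\Bigl[\sum_{i<j}(w_{ij}-c_{ij})^2\V A_{ij}\Bigr]^{1/2}=\cO(S/n)=\cO(\lambda).
\end{equation}

\medskip\noindent
\underline{Step 2: The variance.}
We find many pairs of nodes on which $h\ge1/16$.

If $p_1\le3/4$, then $h_{kk}\ge(1-p_k)^2\ge1/16$ for every $k$. We use the within-group pairs. Since $\|\bm p\|_2^2\ge1/K$ and $K=o(n)$, they satisfy
\[
\sum_{i\ne j}B_{ij}\mu_{ij}\ge\frac{S^2}{K}-\pi_*S=[1-o(1)]\frac{S^2}{K}.
\]

If $p_1>3/4$, then $h_{kl}\ge9/16-1/4-1/4=1/16$ for all $k,l\ge2$. We use the pairs outside $G_1$. Since $\pi_*\le\lambda=o(T)$, they satisfy
\[
\sum_{i\ne j;\ i,j\notin G_1}\mu_{ij}\ge T^2-\pi_*T=[1-o(1)]\,T^2 .
\]

By Eq.\ \eqref{eq:weights} and Assumption \ref{a4}, for large $n$ the scale $s$ is therefore at least a constant multiple of $\min(S/\sqrt K,\,T)$. Eqs.\ \eqref{eq:scale} and \eqref{eq:cond} now give $s/\lambda\to\infty$, and Eq.\ \eqref{eq:sigma} gives $\sigma/s\to1$.

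\medskip\noindent
\underline{Step 3: The limit.}
Assumption \ref{a5} bounds a signed third moment, whereas Lyapunov's theorem needs an absolute one. Since $A_{ij}\ge0$, we have $X_{ij}\ge-\pi_*^2$, and so $|X_{ij}|^3\le X_{ij}^3+2\pi_*^2X_{ij}^2$. Hence
\begin{equation}\label{eq:third}
\E|X_{ij}|^3\le(C+2\pi_*^2)\V A_{ij}.
\end{equation}
As the weights are bounded,
\[
\sigma^{-3}\sum_{i<j}\E|w_{ij}X_{ij}|^3=\cO(\lambda/\sigma)\to0 ,
\]
and thus $L/\sigma\tod\No(0,1)$. By Theorem \ref{thm:dec} and Slutsky's theorem,
\[
\frac{\Qh-b}{s}=\frac\sigma s\cdot\frac L\sigma+\cO_P\Bigl(\frac\lambda s\Bigr)\tod\No(0,1).
\]
This proves Theorem \ref{thm:clt}. \qed

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

\subsection*{Part (a)}

Pass to a subsequence on which $T=\cO(\lambda)$, and on which either $\pi_*\ge1$ throughout or $\pi_*\le1$ throughout. By Eq.\ \eqref{eq:scale}, $p_1\to1$. We show that $s=\cO(\lambda)$, while $\Qh-b$ carries a positive shift of order $\lambda$.

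\medskip\noindent
\underline{Step 1: The scale is small.}
With $\bm e_k$ the $k$th unit vector, $h_{kl}=(\bm e_k-\bm p)'(\bm e_l-\bm p)$. Hence $h_{kl}^2\le h_{kk}h_{ll}$, and
\[
\sum_{i,j}\pi_i\pi_jh_{g(i)g(j)}^2\le\Bigl(S\sum_kp_kh_{kk}\Bigr)^2=S^2\bigl(1-\|\bm p\|_2^2\bigr)^2\le4T^2 .
\]
Eq.\ \eqref{eq:weights} was derived without condition \eqref{eq:cond} or any bound on $K$. With Assumption \ref{a4} and the triangle inequality, it shows that $s$ and $\sigma$ are $\cO(T+S/n)=\cO(\lambda)$.

\medskip\noindent
\underline{Step 2: The group residuals vanish.}
By Eqs.\ \eqref{eq:yU} and \eqref{eq:basic},
\[
\E\sum_ky(G_k)^2\le4Cm\bigl[1-q(G_1)\bigr]=o(m).
\]
Recall that $D/m\to1$ in probability and $\|\bm y\|_2^2/m=\cO_P(1)$. Eqs.\ \eqref{eq:dec} and \eqref{eq:squares} therefore give
\begin{equation}\label{eq:degenerate}
\Qh-b=L+\Delta+\frac{\|\bm y\|_2^2}{2m}+o_P(1).
\end{equation}

\medskip\noindent
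\underline{Step 3: The shift is large.}
We construct a variable $W\in[0,1]$ such that
\begin{equation}\label{eq:W}
\Delta+\frac{\|\bm y\|_2^2}{2m}\ge\lambda W
\qquad\text{and}\qquad
\liminf\E W>0 .
\end{equation}

Suppose first that $\pi_*\ge1$. Since $p_1\to1$, we have $\sum_{i<j}B_{ij}\mu_{ij}\sim S^2/2$. By Eq.\ \eqref{eq:Delta} and the Cauchy--Schwarz inequality,
\[
\Delta\ge\frac1m\sum_{i<j}B_{ij}\mu_{ij}^2\ge\frac1{mn^2}\Bigl(\sum_{i<j}B_{ij}\mu_{ij}\Bigr)^2=\Theta(S^2/n^2)=\Theta(\lambda).
\]
So $W=\Delta/\lambda$ satisfies \eqref{eq:W}.

Suppose next that $\pi_*\le1$, so that $\lambda\le2$. For each $n$, let $i$ be a node that minimizes $\Pr(y_i^2\ge\E d_i)$, and write $y_i=(d_i-\E d_i)-q_i(D-m)$. Assumptions \ref{a2} and \ref{a4} give $\V d_i\ge\E d_i/C\to\infty$. By Eq.\ \eqref{eq:third}, Lyapunov's theorem applies to $d_i-\E d_i$. The centered term $q_i(D-m)$ has variance at most $2Cq_i\E d_i=o(\V d_i)$. Hence $y_i/\sqrt{\V d_i}\tod Z\sim\No(0,1)$, and
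\[
\liminf\,\min_j\Pr(y_j^2\ge\E d_j)\ge\Pr(Z^2\ge C)>0 .
\]
Since $\E d_j=mq_j$, the variable $W=\frac14\sum_jq_j\bm 1\{y_j^2\ge\E d_j\}$ satisfies \eqref{eq:W}.

\medskip\noindent
\underline{Step 4: Conclusion.}
Put $Y=L/\lambda+W$. Then $\E Y^2=\cO(1)$ and $\liminf\E Y>0$. By Eqs.\ \eqref{eq:degenerate} and \eqref{eq:W},
\[
(\Qh-b)/\lambda\ge Y+o_P(1).
\]
Pass to a further subsequence on which $s/\lambda\to\tau\in[0,\infty)$ and $Y\tod Y_\infty$. Uniform integrability gives $\E Y_\infty>0$. If $(\Qh-b)/s\tod Z\sim\No(0,1)$, then the last display shows that $\tau Z$ stochastically dominates $Y_\infty$. This is impossible, because $\tau Z$ has mean zero. \qed

\subsection*{Part (b)}

Let $\theta=\lceil n^{1/4}\rceil$ and $A_{ij}=\theta^2+\theta\varepsilon_{ij}$, where the $\varepsilon_{ij}$ are independent and uniform on $\{-1,1\}$. These edges are nonnegative integers with mean $\theta^2$, variance $\theta^2$ and third central moment zero. Definition \ref{def:model} thus holds with every $\pi_i=\theta$.

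Take $G_2=\{1,2\}$, and let $G_1$ contain all other nodes. By Eq.\ \eqref{eq:weights}, $w_{12}\to2$ and all other $w_{ij}$ are $\cO(1/n)$. Theorem \ref{thm:dec} gives
\[
V_n:=\frac{\Qh-b-\Delta}{\theta}=\sum_{i<j}w_{ij}\varepsilon_{ij}+o_P(1).
\]
The sum has bounded variance, so $V_n\tod V$ along a subsequence. Its characteristic function has the factor $\cos(w_{12}t)$, so that of $V$ vanishes at the zeros of $\cos2t$. Hence $V$ is neither constant nor Normal.

The convergence of types theorem \cite[Theorem 14.2]{Bill} states that if $V_n\tod V$ and $\alpha_nV_n+\gamma_n\tod V'$, with $\alpha_n>0$ and both limits non-constant, then $V'$ has the law of $\alpha V+\gamma$ for some $\alpha>0$ and $\gamma$. Suppose that $(\Qh-\tilde b)/\tilde s\tod\No(0,1)$, where by symmetry we may take $\tilde s>0$. Then $V$ would be Normal, a contradiction. \qed

\end{document}
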